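# A Computation–Communication Gap for Federated Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Loizou [26] showed that ProxSkip solves a class of non-monotone federated variational inequalities in $O(\sqrt{\kappa}\log(1/\epsilon))$ communication rounds, where gradient descent-ascent takes $O(\kappa\log(1/\epsilon))$. Their guarantee requires every client to be quasi-strongly monotone. The corresponding centralized theory requires this only of the average operator.

We show that under the weaker assumption, acceleration depends on the clients' computing power. With exponential local work, $O(\sqrt\kappa\log(1/\epsilon))$ rounds of short messages still suffice, and the work is polynomial if $\mathsf{P}=\mathsf{NP}$. Unless the polynomial hierarchy collapses, polynomial-time protocols with a fixed polynomial communication budget need $\Omega(\kappa\log(1/\epsilon))$ rounds, even when each client knows its operator completely. In the oracle model the same lower bound is unconditional and allows unlimited messages. We also determine the optimal number of rounds between the two assumptions.

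## 1. Introduction

Federated minimization, minimax optimization and multi-player games all lead to the following variational inequality problem (VIP): find $x^*\in\mathbb R^d$ such that

$$F(x^*)=0,\qquad F=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

where client $i$ holds the operator $f_i:\mathbb R^d\to\mathbb R^d$. Communication is the expensive resource, and one hopes to save it by computing locally.

Building on ProxSkip [16], Zhang and Loizou [26] proved such a saving without monotonicity. For $\ell$-star-cocoercive and $\mu$-quasi-strongly monotone operators, local steps reduce the dependence on $\kappa=\ell/\mu$ from $\kappa$ to $\sqrt\kappa$. Their hypotheses concern the stacked operator, so every client must be quasi-strongly monotone around $x^*$. This is explicit in [25, Assumption 4.1].

That requirement is restrictive, since clients often collaborate because none of them has enough data to determine the solution. The centralized analysis of Loizou et al. [15] covers star-cocoercive components and asks for quasi-strong monotonicity only of their average. We ask whether local training accelerates communication under these assumptions.

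**Main Contributions**

- **Acceleration is possible with enough computation.** We give a protocol with $O(\sqrt\kappa\log(1/\epsilon))$ rounds and $O(d)$ numbers per client per round. It runs in polynomial time if $\mathsf P=\mathsf{NP}$ (Theorem 2).
- **Efficient acceleration is impossible.** With subexponentially many operator evaluations, every randomized protocol needs $\Omega(\kappa\log(1/\epsilon))$ rounds (Theorem 3). If clients hold complete descriptions of their operators, the same bound holds for polynomial-time protocols unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$ (Theorem 4). The hard operators are gradients of smooth functions, so both results apply to federated minimization.
- **The efficient complexity is tight throughout.** If each client has modulus $\nu\in[0,\mu]$, the optimal number of rounds in the oracle model is
$$\Theta\Big(\min\Big\{\frac\ell\mu,\sqrt{\frac\ell\nu}\Big\}\log\frac1\epsilon\Big).$$
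A restarted ProxSkip attains the second term under a weaker condition, which allows every client to be degenerate (Theorem 1).

## 2. Preliminaries

Write $h_i^*=f_i(x^*)$ and $\psi_i(x)=\langle f_i(x)-h_i^*,\,x-x^*\rangle$. The letters $c,C$ denote positive universal constants.

**Assumption 1 (Main Setting)** *Problem (1) has a solution $x^*$, and for all $x\in\mathbb R^d$:*

1. *Each client is $\ell$-star-cocoercive: $\|f_i(x)-h_i^*\|^2\le\ell\,\psi_i(x)$.*
2. *The average is $\mu$-quasi-strongly monotone: $\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$.*

By Jensen's inequality, $F$ is also $\ell$-star-cocoercive. Hence the gradient descent-ascent (GDA) step $x\mapsto x-F(x)/\ell$ contracts $\|x-x^*\|^2$ by the factor $1-1/\kappa$.

**Assumption 2 (Convex Minorants)** *There are convex functions $\varphi_i\le\psi_i$ such that $\frac1n\sum_i\varphi_i(x)\ge\nu\|x-x^*\|^2$ for all $x$.*

The algorithms need not know the $\varphi_i$. With $\nu=0$, Assumption 2 follows from Assumption 1. It holds with $\nu>0$ in the following cases.

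- Client $i$ satisfies $\psi_i(x)\ge\nu_i\|x-x^*\|^2$ with $\nu_i\ge0$, not all zero. Then $\nu$ is the mean of the $\nu_i$. The setting of [26] is $\nu_i\equiv\mu$.
- Each $f_i$ is the saddle gradient of a convex-concave function $L_i$, and the mean of the $L_i$ is $\mu$-strongly convex and $\mu$-strongly concave. Take $\varphi_i(x)=L_i(x_1,x_2^*)-L_i(x_1^*,x_2)-\langle h_i^*,x-x^*\rangle$ and $\nu=\mu/2$.

**The task.** A protocol knows the constants and a bound $D\ge\|x^*\|$. In each round, the server sends messages, the clients compute, and the clients reply simultaneously. The server must finally output $\hat x$ with $\|\hat x-x^*\|^2\le\epsilon D^2$ with probability at least $2/3$. We assume $\epsilon\le\kappa^{-2}$, so that $\log(\kappa/\epsilon)=O(\log(1/\epsilon))$.

We consider two kinds of access to the operators.

- **Oracle model** (cf. [21]). Each client makes at most $K$ adaptive evaluations of its own operator in total. All other computation is free, and messages may have any length.
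- **Data model.** Client $i$ holds a data string. A fixed polynomial-time evaluator computes $f_i(x)$ from this string to any requested precision. Clients may use their data in any way. Messages must be limited here, since otherwise the clients could upload their data in one round.

## 3. Algorithms

Both methods run in epochs, each starting from the output of the previous one. The first starts from $x=0$ and $h_i=f_i(0)-F(0)$. This costs one round and gives

$$\sum_i h_i=0,\qquad \frac1n\sum_i\|h_i-h_i^*\|^2\le\ell^2D^2. \tag{2}$$

### 3.1. Algorithm: Restarted ProxSkip-VIP-FL

The first method runs the iteration of [26] and restarts from averages taken at the communication times.

**Algorithm 1** One epoch of Restarted ProxSkip-VIP-FL

```
Input: x, control variates h_i with sum zero,
       γ = 1/ℓ,  p = (1/2)·sqrt(ν/ℓ),  R = ⌈6/p⌉
Set x_i = x for every client
repeat until R communications have taken place
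    y_i = x_i − γ(f_i(x_i) − h_i)
    with probability p (one coin for all clients):
        record (y_i, h_i)
        x_i = (y_1 + ... + y_n)/n
        h_i = h_i + (p/γ)(x_i − y_i)
    otherwise:
        x_i = y_i
Output: the mean of all recorded y_i, over times and clients;
        for each i, the mean of the recorded h_i
```

### 3.2. Algorithm: Convexify-VIP

In the second method, each client replaces its operator by a convex function of the pair (solution, control variate). The function is a variant of Fitzpatrick's [10].

Scale the operators so that $\ell=s$ and $\mu=1/s$, where $s=\sqrt\kappa$. For $z=(x,h_1,\dots,h_n)$, put $\|z\|^2=\|x\|^2+\frac1n\sum_i\|h_i\|^2$, and let $z^*=(x^*,h_1^*,\dots,h_n^*)$.

Given a radius $\rho$, set $\tau=\rho/(100s)$ and $\sigma=800s$. Let $Y$ consist of the points of the lattice $(2\tau/\sqrt d)\mathbb Z^d$ with norm at most $\rho+\tau$. Define

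$$\Psi_i(x,h)=\max_{y\in Y}\Big\{\langle f_i(y),x-y\rangle+\langle h,y\rangle+\tfrac1s\|f_i(y)-h\|^2\Big\}, \tag{3}$$

$$E_i(w)=\min_{w'}\Big\{\Psi_i(w')+\tfrac\sigma2\|w-w'\|^2\Big\},\qquad E(z)=\frac1n\sum_iE_i(x,h_i). \tag{4}$$

**Algorithm 2** One epoch of Convexify-VIP

```
Input: z_0 = (x, h_1, ..., h_n) with Σ h_i = 0, radius ρ ≥ ‖z_0 − z*‖
Move z_0 to the origin: replace f_i(y) by f_i(x + y) − h_i
Each client evaluates f_i on Y
Starting at 0, the server runs T = ⌈800 s⌉ accelerated projected
    gradient steps on E over { ‖z‖ ≤ ρ, Σ h_i = 0 }
    // one round per step: client i returns the gradient of E_i
Output: z_0 + (last iterate), radius ρ/2
```

### 3.3. Convergence Analysis

**Theorem 1 (Efficient acceleration)** *Under Assumptions 1 and 2 with $\nu>0$, Algorithm 1 solves the task in $O\big(\sqrt{\ell/\nu}\,\log\frac{\ell}{\nu\epsilon}\big)$ rounds. The expected number of evaluations per client is $O\big(\frac\ell\nu\log\frac{\ell}{\nu\epsilon}\big)$.*

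**Theorem 2 (Acceleration by local search)** *Under Assumption 1 alone, Algorithm 2 solves the task deterministically in $O(\sqrt\kappa\log(1/\epsilon))$ rounds. Each client exchanges $O(d)$ numbers per round and makes at most $(C\kappa)^{d/2}$ evaluations per epoch. If $\mathsf P=\mathsf{NP}$, the protocol runs in the data model in time polynomial in the data length, $n$, $d$, $\kappa$ and $\log(1/\epsilon)$.*

The proofs are in Appendices B and C.

## 4. Lower Bounds

Fix $0\le\nu\le\mu\le\ell$ and put

$$\kappa_{\rm eff}=\min\big\{\ell/\mu,\ \sqrt{\ell/\nu}\big\},$$

so that $\kappa_{\rm eff}=\kappa$ when $\nu=0$. Throughout this section, $\kappa_{\rm eff}$ exceeds a universal constant.

Call an instance *regular* if it has two clients, satisfies Assumption 1, and each $f_i$ is an $\ell$-Lipschitz gradient field with $\psi_i(x)\ge\nu\|x-x^*\|^2$. Regular instances satisfy Assumption 2.

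### 4.1. Oracle Model

**Theorem 3** *Let $d\ge C\kappa^5\log(1/\epsilon)\log(K/\epsilon)$. Every randomized protocol that solves all regular instances in $\mathbb R^d$ with at most $K$ evaluations per client needs at least $c\,\kappa_{\rm eff}\log(1/\epsilon)$ rounds.*

For fixed $\kappa$ and $\epsilon$, this permits $K=e^{\Omega(d)}$. In the hard instance, the blocks of $x^*$ belong alternately to the two clients. A client's operator reveals its next block only at points correlated with the preceding block, which belongs to the other client. The proof is in Appendix D.

### 4.2. Data Model

An oracle bound leaves open that clients could do better by examining their data. Our main theorem rules this out under a standard assumption.

**Theorem 4** *Fix rational $\ell,\mu,\nu,\epsilon$ and an integer $a\ge2$. There is a family of regular instances in the data model, with data length polynomial in $d$, that has the following property. If a randomized polynomial-time protocol solves every instance of the family with at most $d^a$ uploaded bits and fewer than $c\,\kappa_{\rm eff}\log(1/\epsilon)$ rounds, then $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

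This inclusion would collapse the polynomial hierarchy to its third level [23]. The proof, in Appendix E, stores each link of the hard instance in a long list of Boolean formulas, of which exactly one is satisfiable.

**Corollary 5**

1. *Suppose $K\ge C\kappa^2\log(1/\epsilon)$ and $d$ is as in Theorem 3. The optimal number of rounds in the oracle model under Assumptions 1 and 2 is $\Theta(\kappa_{\rm eff}\log(1/\epsilon))$.*
2. *Under Assumption 1 alone, consider two clients in the data model, polynomial time, $d^a$ uploaded bits and $d\to\infty$. The optimal number of rounds is $O(\sqrt\kappa\log(1/\epsilon))$ if $\mathsf P=\mathsf{NP}$. It is $\Theta(\kappa\log(1/\epsilon))$ if $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$.*

For the upper bound in part 1, use the better of GDA and Algorithm 1, truncating the latter by Markov's inequality. For those in part 2, use Algorithm 2 and GDA, whose one-step contraction tolerates rounding.

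**Comparison with Existing Literature** Table 1 summarizes the bounds.

| Result | Condition beyond Assumption 1 | Local work | Rounds |
|---|---|---|---|
| Distributed GDA, cf. [15] | none | polynomial | $O(\ell/\mu)$ |
| ProxSkip-VIP-FL [25, 26] | every client has modulus $\nu$ | polynomial | $O(\sqrt{\ell/\nu})$ |
| Theorem 1 | Assumption 2 | polynomial | $O(\sqrt{\ell/\nu})$ |
| Theorem 2 | none | exponential | $O(\sqrt{\ell/\mu})$ |
| Theorem 3 | regular instances | up to $e^{\Omega(d)}$ evaluations | $\Omega(\kappa_{\rm eff})$ |
| Theorem 4 | regular instances; $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$ | polynomial time | $\Omega(\kappa_{\rm eff})$ |

Table 1: Round complexity with exact operators. Logarithmic factors are omitted.

The classical communication lower bounds [2, 6] concern restricted classes of algorithms and have order $\sqrt{\ell/\mu}$ in our parameters. Recent work treats identical workers [18] and affine operators [9]. Lower bounds linear in the condition number are known under the Polyak–Łojasiewicz condition, both sequentially [24] and on networks [3]. They do not impose star-cocoercivity on the clients, which is the property that makes Theorem 2 possible.

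Our hard instance follows the zero-chain method [7, 22]. The proof of Theorem 4 combines pointer chasing [17] and the cut-and-paste identity [4] with Drucker's idea of reducing instance compression to statistical distance [8], which extends [12]. Harsha et al. [14] obtained computation–communication trade-offs for discrete problems from one-way permutations. We know of no earlier separation of this kind for the round complexity of federated optimization.

## 5. Limitations

We do not determine the round complexity for evaluation budgets between those of Theorems 3 and 2. Algorithm 2 shows that the obstruction is computational, and it is not a practical method. The upper bounds are stated for exact operators. The lower bounds also apply to stochastic oracles, since exact evaluation is a special case.

---

# Supplementary Material

## Appendix A. Useful Lemmas

Fix integers $N\ge2$ and $H\ge3$, and put

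$$\eta=\frac1{4N},\qquad q=\sqrt{1-1/N},\qquad r_j=q^j.$$

Split $x$ into blocks $x^{(1)},\dots,x^{(H)}$. We say that $x$ *hits* a unit vector $v$ in block $j$ if $\|x^{(j)}\|\le3r_j$ and $\langle v,x^{(j)}\rangle>\eta r_j$.

**Lemma 6 (Hard instance)** *There are universal constants $c_0,\ell_0>0$ with the following property. For each $j$, let $v_j$ be a unit vector in block $j$ with nonnegative entries. There are explicit functions $G_0,\dots,G_H$ such that*

$$f_1=\sum_{j\text{ odd}}\nabla G_j,\qquad f_2=\sum_{j\text{ even}}\nabla G_j$$

*satisfy:*

*(a) The instance is regular with $\ell=\ell_0$, $\mu=c_0/N$ and $\nu=c_0/N^2$. Its solution is $x^*=(r_1v_1,\dots,r_Hv_H)$, and $\|x^*\|^2\le N$.*

*(b) $G_0$ is determined by $v_1$, and $G_j$ by $v_j$ and $v_{j+1}$ (by $v_H$ if $j=H$). If $j\ge1$ and $x$ does not hit $v_j$, then $\nabla G_j(x)$ is given by a formula that involves none of the $v$'s.*

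**Proof** *Construction.* Let

$$G_0(x)=\tfrac12\|x^{(1)}-r_1v_1\|^2-\eta\langle r_1v_1,x^{(1)}\rangle.$$

For $1\le j\le H$, define

$$y=(y_1,y_2)=\frac{(x^{(j)},x^{(j+1)})}{r_j},\qquad y^*=(v_j,\,qv_{j+1}),\qquad g=\eta\,(v_j,\,-qv_{j+1}).$$

For $j=H$, omit the second components. Let $\delta(y)$ be the distance from $y$ to the convex set $\mathcal C=\{y\ge0:\|y_1\|\le1,\ \|y_2\|\le q\}$, which contains $y^*$. Put

$$u(y)=\langle v_j,y_1\rangle-\eta-\delta(y)^2,\qquad W(y)=12-\tfrac12\|y-y^*\|^2-\langle g,y-y^*\rangle.$$

Let $\chi(u)=3t^2-2t^3$, where $t$ is $4u$ clipped to $[0,1]$. Then $\chi'$ is Lipschitz, $0\le\chi'\le6$, and $u(1-\chi(u))\le\chi'(u)$ for all $u$. Finally, set

$$G_j(x)=r_j^2\,\Phi(y),\qquad \Phi(y)=\tfrac12\delta(y)^2-\chi(u(y))\,W(y).$$

Writing $\chi$ and $\chi'$ for their values at $u(y)$, we have

$$\nabla\Phi(y)-g=(y-\mathrm{proj}_{\mathcal C}\,y)+\chi\cdot(y-y^*)-(1-\chi)g-\chi'\,W\,\nabla u. \tag{5}$$

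*Locality and smoothness.* Let $e=\|y-y^*\|$. Points of $\mathcal C$ are nonnegative and have squared norm at most $2$, so $e\le\delta+2$. If $u>0$, then $\delta^2<1+\delta$. Hence, on $\{u>0\}$,

$$\delta<2,\qquad\|y_1\|<3,\qquad e<4,\qquad 3\le W\le13,\qquad\|\nabla u\|\le5.$$

In particular, $u>0$ implies that $x$ hits $v_j$. If $u\le0$, then $\nabla\Phi=y-\mathrm{proj}_{\mathcal C}\,y$. This proves (b). The same bounds show that $\nabla\Phi$ is Lipschitz with a universal constant.

*The solution.* Since $u(y^*)=1-\eta>1/4$, we have $\nabla\Phi(y^*)=g$. Thus, at $x^*$, block $j$ receives $\eta r_jv_j$ from $G_j$ and $-\eta r_jv_j$ from $G_{j-1}$. So $F(x^*)=0$. Also $\|x^*\|^2=\sum_jq^{2j}\le N$.

*Conditions on each client.* We take the inner product of (5) with $y-y^*$.

The first term contributes at least $\delta^2$. The function $u$ is concave, so wherever $\chi'>0$,

$$\langle-\nabla u,y-y^*\rangle\ge u(y^*)-u(y)\ge\tfrac12 .$$

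Hence the last term contributes at least $\chi'$. Since $v_{j+1}\ge0$, we have $\langle v_{j+1},y_2\rangle\ge-\delta$, and therefore

$$\langle g,y^*-y\rangle\ge4\eta^2-\eta(u+\eta+\delta^2)-\eta\delta\ge2\eta^2-\eta u-\tfrac12\delta^2.$$

Using $u(1-\chi)\le\chi'$, we obtain

$$\langle\nabla\Phi-g,\,y-y^*\rangle\ge\tfrac12\Lambda,\qquad \Lambda:=\delta^2+\chi e^2+(1-\chi)\eta^2+\chi'. \tag{6}$$

By (5), $\|\nabla\Phi-g\|^2\le C\Lambda$. Since $e^2\le2\delta^2+8$, we also have $\Lambda\ge\eta^2e^2/8$.

The functions held by one client act on disjoint groups of blocks, and these groups cover all blocks. Summing over them gives $\|f_i(x)-h_i^*\|^2\le C\psi_i(x)$ and $\psi_i(x)\ge\eta^2\|x-x^*\|^2/16$, as well as a universal Lipschitz constant.

*Condition on the average.* Let $e_j=\|x^{(j)}-r_jv_j\|$ and $S=\psi_1(x)+\psi_2(x)$. Write $\Lambda_j$ and $\delta_j$ for the quantities belonging to $G_j$. By (6),

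$$S\ge e_1^2+\tfrac12\sum_{j=1}^H r_j^2\Lambda_j.$$

Suppose $j<H$ and $e_j\le r_j/4$. If $\delta_j\le1/2$, then $u>1/4$ and $\chi=1$. If $\delta_j>1/2$, then $e\le5\delta_j$. In both cases $r_j^2\Lambda_j\ge e_{j+1}^2/25$.

Let $k$ be the first index with $e_k>r_k/4$, or $k=H$ if there is none. Then $\sum_{j\le k}e_j^2\le50S$. If $k<H$, it follows that $r_k^2\le800S$, and

$$\sum_{j>k}e_j^2\le\sum_{j>k}r_j^2(2\delta_j^2+8)\le4S+8Nr_k^2.$$

Thus $\|x-x^*\|^2\le CNS$, which completes (a). ■

**Lemma 7 (Codebooks)**

*(a) If $m\ge C\eta^{-4}$, there are at least $\exp(c\eta^4m)$ nonnegative unit vectors in $\mathbb R^m$, of which any point hits at most $18/\eta^2$ in a given block.*

*(b) For every $\lambda$, there is a polynomial-time map $\mathrm{Enc}$ from $\{0,1\}^\lambda$ to nonnegative unit vectors of dimension $\Theta(\lambda^2\eta^{-12})$ such that the keys whose encodings a given point hits can be listed in polynomial time.*

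**Proof** Write $y=x^{(j)}/r_j$. We may assume $\|y\|\le3$.

(a) Let $\beta=\eta^2/18$, $Q=\lceil2/\beta\rceil$ and $m'=\lfloor m/Q\rfloor$. Form a random unit vector by choosing one coordinate from each of $m'$ disjoint groups of size $Q$ and giving it the value $1/\sqrt{m'}$. By Chernoff's bound, two independent such vectors have inner product above $\beta$ with probability at most $e^{-\beta m'/6}$. So there are $\lfloor e^{\beta m'/12}\rfloor$ vectors with pairwise inner products at most $\beta$.

If $J$ of them are hit, apply Cauchy–Schwarz to their sum. This gives $J^2\eta^2\le9(J+J^2\beta)$, so $J\le18/\eta^2$.

(b) Take a prime $P$ between $36^3\lambda\eta^{-6}$ and twice that number. Read a key as the coefficients of a polynomial of degree less than $\lambda$ over $\mathbb F_P$. Encode it as $P^{-1/2}$ times the indicator of its graph in $\mathbb F_P^2$.

Call a coordinate of $y$ heavy if it is at least $\eta/(2\sqrt P)$. There are at most $n_0=36P/\eta^2$ heavy coordinates. The others contribute at most $\eta/2$ to the inner product with an encoding. By Cauchy–Schwarz, a graph that is hit therefore contains more than $\eta^2P/36\ge\sqrt{\lambda n_0}$ heavy coordinates.

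Given at most $n_0$ points of $\mathbb F_P^2$, the algorithm of [13] lists in polynomial time all polynomials of degree less than $\lambda$ that pass through more than $\sqrt{\lambda n_0}$ of them. We then check each candidate. ■

Let $\mathcal F_\lambda$ be the set of CNF formulas on $\lambda$ variables with descriptions of at most $\lambda^2$ bits. A *test* is a pair of randomized circuits that take such a formula $\Gamma$ as input. We write $\Delta(\Gamma)$ for the total variation distance between their two output distributions.

**Lemma 8 (Hard formulas)** *Assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. Fix $\alpha\in(0,1)$ and a polynomial size bound. For infinitely many $\lambda$, there are distributions $\mathcal Y$ on uniquely satisfiable formulas in $\mathcal F_\lambda$ and $\mathcal N$ on unsatisfiable ones such that every test within the size bound satisfies*

$$\Pr_{\Gamma\sim\mathcal Y}[\Delta(\Gamma)\ge\alpha]\le\Pr_{\Gamma\sim\mathcal N}[\Delta(\Gamma)>\alpha^2/2]+\alpha.$$

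**Proof** We use two known facts.

- There are polynomial-size nondeterministic circuits that accept every pair of sampling circuits at distance at most $\alpha^2/2$ and reject every pair at distance at least $\alpha$. Indeed, this promise problem is in $\mathsf{SZK}$ [19], which lies in $\mathsf{AM}\cap\mathsf{coAM}$ [1, 11], and $\mathsf{AM}\subseteq\mathsf{NP/poly}$.
- There are polynomial-size circuits that map a formula to a list of formulas, all unsatisfiable if the input is unsatisfiable, and at least one uniquely satisfiable otherwise. This is the reduction of [20], repeated and with its coins fixed.

Suppose the lemma fails for all large $\lambda$. Consider the game in which one player chooses a test and the other chooses a uniquely satisfiable $\Gamma$ and an unsatisfiable $\Gamma'$. The first player receives

$$\mathbf 1[\Delta(\Gamma)\ge\alpha]-\mathbf 1[\Delta(\Gamma')>\alpha^2/2].$$

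By the minimax theorem, some distribution on tests has expected payoff above $\alpha$ against every pair. By Hoeffding's inequality and a union bound, some list of $O(\lambda^2/\alpha^2)$ tests has positive total payoff against every pair.

Let $\theta$ be the minimum, over unsatisfiable $\Gamma'$, of the number of listed tests with $\Delta(\Gamma')\le\alpha^2/2$. For every uniquely satisfiable $\Gamma$, fewer than $\theta$ listed tests have $\Delta(\Gamma)<\alpha$.

By the first fact, a nondeterministic circuit can guess $\theta$ of the tests and certify that each has small distance. It accepts every unsatisfiable formula in $\mathcal F_\lambda$ and rejects every uniquely satisfiable one.

Apply this circuit to each formula produced by the second fact, after padding with variables forced to zero, and accept if all are accepted. This certifies unsatisfiability. Hence $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, contrary to the assumption. ■

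## Appendix B. Proof of Theorem 1

**Proof** For stacked vectors, use the norm $\|\mathbf x\|^2=\frac1n\sum_i\|x_i\|^2$ and put $\psi(\mathbf x)=\frac1n\sum_i\psi_i(x_i)\ge0$. As in [26], let

$$V_t=\|\mathbf x_t-\mathbf x^*\|^2+(\gamma/p)^2\|\mathbf h_t-\mathbf h^*\|^2.$$

The control variates always sum to zero. Expanding the two outcomes of the coin $\theta_t$ gives

$$\begin{aligned}\mathbb E_tV_{t+1}&=\|\mathbf y_t-\mathbf x^*-\gamma(\mathbf h_t-\mathbf h^*)\|^2+\big((\gamma/p)^2-\gamma^2\big)\|\mathbf h_t-\mathbf h^*\|^2\\&\le V_t-\gamma\,\psi(\mathbf x_t)-\gamma^2\|\mathbf h_t-\mathbf h^*\|^2.\end{aligned}$$

The inequality uses star-cocoercivity and $\gamma=1/\ell$. If the loop is continued forever, $V_t$ is a nonnegative supermartingale, and

$$\sum_t\mathbb E\,\psi(\mathbf x_t)\le\ell V_0,\qquad\gamma^2\sum_t\mathbb E\|\mathbf h_t-\mathbf h^*\|^2\le V_0. \tag{7}$$

Let $\bar{\mathbf y}$ and $\bar{\mathbf h}$ be the averages of the $R$ records, and let $\bar x$ be the mean of $\bar{\mathbf y}$ over clients. The coin $\theta_t$ is independent of $(\mathbf y_t,\mathbf h_t)$, and $p\le1/2$. Therefore

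$$\mathbb E[\theta_t\psi(\mathbf y_t)]=\tfrac p{1-p}\,\mathbb E[(1-\theta_t)\psi(\mathbf y_t)]\le2p\,\mathbb E\,\psi(\mathbf x_{t+1}).$$

By (7) and convexity,

$$\mathbb E\,\frac1n\sum_i\varphi_i(\bar y_i)\le\frac{2p\ell V_0}R,\qquad(\gamma/p)^2\,\mathbb E\|\bar{\mathbf h}-\mathbf h^*\|^2\le\frac{V_0}{pR}.$$

The updates of the control variates telescope to $\bar{\mathbf y}-\bar{\mathbf x}=\frac\gamma{pR}(\mathbf h_0-\mathbf h_{\rm end})$. By optional stopping, $\mathbb E\|\bar{\mathbf y}-\bar{\mathbf x}\|^2\le4V_0/R^2$.

The point $(\bar x+x^*)/2$ is the midpoint of $\bar y_i$ and $x^*+\bar x-\bar y_i$. Moreover, $\varphi_i(x)\le\psi_i(x)\le\ell\|x-x^*\|^2$. Assumption 2 thus gives

$$\frac\nu4\|\bar x-x^*\|^2\le\frac1{2n}\sum_i\varphi_i(\bar y_i)+\frac\ell2\|\bar{\mathbf y}-\bar{\mathbf x}\|^2.$$

Since $\nu=4p^2\ell$ and $pR\ge6$, the expected potential of the output is at most

$$\Big(\frac2{pR}+\frac2{(pR)^2}\Big)V_0\le\frac{V_0}2.$$

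By (2), the initial potential is at most $(1+4\ell/\nu)D^2$. An epoch takes $R$ rounds and $R/p$ local steps in expectation. Iterating and applying Markov's inequality proves the theorem. ■

## Appendix C. Proof of Theorem 2

**Proof** The translation in Algorithm 2 preserves Assumption 1, so assume $\|z^*\|\le\rho$. We show that the last iterate $z=(x,h_1,\dots,h_n)$ satisfies $\|z-z^*\|\le0.37\rho$.

*Upper bound on $E(z)$.* At $(x^*,h_i^*)$, the expression maximized in (3) equals

$$\langle h_i^*,x^*\rangle-\psi_i(y)+\tfrac1s\|f_i(y)-h_i^*\|^2\le\langle h_i^*,x^*\rangle.$$

Since $\sum_ih_i^*=0$, we get $E(z^*)\le0$. Each $\Psi_i$ is convex, so $E$ is convex and $\sigma$-smooth. The guarantee for accelerated projected gradient descent [5, Theorem 4.4] gives

$$E(z)\le2\sigma\rho^2/T^2. \tag{8}$$

*Lower bound on $E(z)$.* Fix $y\in Y$, and write $w=(x,h_i)$ and $w'=(x',h')$. We have

$$\langle f_i(y),x'-x\rangle+\langle h'-h_i,y\rangle\ge-\tfrac\sigma4\|w-w'\|^2-\tfrac1\sigma\big(\|f_i(y)\|^2+\|y\|^2\big),$$

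$$\tfrac1s\|f_i(y)-h'\|^2+\tfrac\sigma4\|w-w'\|^2\ge\tfrac1{2s}\|f_i(y)-h_i\|^2.$$

Put $z_y=(y,f_1(y),\dots,f_n(y))$, $A=\|z_y-z^*\|$ and $B^2=\frac1n\sum_i\|f_i(y)-h_i\|^2$. Insert the two inequalities into (3)–(4) and average over clients. Since $\sum_ih_i=0$,

$$E(z)\ge\langle F(y),x-y\rangle+\frac{B^2}{2s}-\frac{2(A^2+\rho^2)}\sigma. \tag{9}$$

Now choose $y\in Y$ within $\tau$ of the midpoint $(x+x^*)/2$. Then $x-y$ is within $2\tau$ of $y-x^*$. The two parts of Assumption 1 give $\langle F(y),y-x^*\rangle\ge A^2/(2s)$. Also $\|F(y)\|\le A$. Hence

$$\langle F(y),x-y\rangle\ge\frac{A^2}{2s}-2\tau A\ge\frac{3A^2}{8s}-8s\tau^2.$$

Combining this with (8) and (9),

$$A^2+B^2\le4s\Big(\frac{2\sigma\rho^2}{T^2}+8s\tau^2+\frac{2\rho^2}\sigma\Big)\le0.0232\,\rho^2.$$

It follows that $\|z-z^*\|\le2A+B+2\tau\le\sqrt{5(A^2+B^2)}+0.02\rho\le0.37\rho$.

*Cost.* By (2), the first epoch can use $\rho=\sqrt{1+\kappa}\,D$, so $O(\log(1/\epsilon))$ epochs suffice. Comparing the volume of the lattice cells with that of the ball of radius $\rho+2\tau$ gives $|Y|\le(Cs)^d$.

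*Implementation when $\mathsf P=\mathsf{NP}$.* Round the lattice spacing down to a rational number and evaluate $f_i$ to $b$ bits. A maximizer in (3) is found by binary search with $\mathsf{NP}$ queries. This supplies values and subgradients of $\Psi_i$.

The minimization in (4) is strongly convex. Its solution is therefore stable under these rounding errors, and the ellipsoid method computes it, and hence $\nabla E_i$, in polynomial time.

Each accelerated step is Lipschitz in the preceding two iterates with a universal constant. So $b=O(\sqrt\kappa+\log(nd/\epsilon))$ bits, at the scale $D$, keep the output of an epoch within $\rho/10$ of the exact output. The server rounds so that $\sum_ih_i=0$ is preserved. The radius still halves. ■

## Appendix D. Proof of Theorem 3

**Parameters for Theorems 3 and 4.** Use Lemma 6 with

$$N=\lfloor c_1\kappa_{\rm eff}\rfloor,\qquad H=\Big\lfloor\frac N4\log_2\frac1\epsilon\Big\rfloor,$$

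and multiply the operators by $\ell/\ell_0$. For a small universal $c_1\le1/4$, the instance is regular with the prescribed constants. The task is invariant under rescaling of $x$, so take $D=\sqrt N$.

Since $4N\le\kappa\le\epsilon^{-1/2}$, we have $r_H^2\ge4^{-H/N}\ge\sqrt\epsilon\ge4\epsilon D^2$. A correct output is thus within $r_H/2$ of $x^*$, and so it hits $v_H$. It suffices to show that a protocol with $R\le H-2$ rounds is unlikely to hit $v_H$.

**Proof of Theorem 3** Use blocks of dimension at least $m=\lfloor d/H\rfloor$. Draw $v_1,\dots,v_H$ independently and uniformly from the codebook of Lemma 7(a), padded with zeros if necessary. Fix the protocol's coins.

Consider an idealized run in which, during round $t$, each $\nabla G_j$ with $j>t$ is replaced by the formula from Lemma 6(b) that involves no $v$'s. By induction on $t$:

- everything up to the end of round $t$ depends only on $v_1,\dots,v_{t+1}$;
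- during round $t$, the owner of $G_{t+1}$ sees only functions of $v_1,\dots,v_t$, because it does not own $G_t$.

So for each $j>t$, the round-$t$ queries of the owner of $G_j$ are independent of $v_j$. The output is independent of $v_H$.

By Lemma 7(a), the probability that one of these queries hits the corresponding $v_j$, or that the output hits $v_H$, is at most

$$(KH+1)\,\frac{18}{\eta^2}\,\exp(-c\eta^4m)\le\frac13.$$

The last inequality follows from the assumption on $d$. Outside this event, Lemma 6(b) shows that the real run equals the idealized run, and its output is incorrect. ■

## Appendix E. Proof of Theorem 4

**Proof** Keep the parameters of Appendix D, which are now constants. We let $\lambda\to\infty$.

*Step 1: the family.* For keys $k_1,\dots,k_{H+1}\in\{0,1\}^\lambda$, set $v_j=\mathrm{Enc}(k_j)$ for $j\le H$. Then $d=\Theta(\lambda^2)$. Put $M=d^{a+1}$.

The owner of $G_0$ stores $k_1$. For $1\le j\le H$, the owner of $G_j$ stores a table with $M$ rows. Row $i$ contains a formula $\Gamma_{j,i}\in\mathcal F_\lambda$ and a label $X_{j,i}$, which is a pair of $\lambda$-bit strings. Exactly one formula, in row $i_j$, is satisfiable. It has a unique solution $w_j$, and its label is

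$$X_{j,i_j}=(k_j\oplus w_j,\ k_{j+1}). \tag{10}$$

To evaluate $\nabla G_j(x)$, list the keys $k$ that $x$ hits in block $j$, using Lemma 7(b). For each such $k$ and each row, check whether the XOR of $k$ with the first half of the label satisfies the row's formula.

If a check succeeds, then $k=k_j$ and the label reveals $k_{j+1}$, so (5) can be evaluated. If none succeeds, then $x$ does not hit $v_j$, and Lemma 6(b) applies. Thus the evaluator runs in polynomial time.

*Step 2: hybrid distributions.* Assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$, and fix a protocol as in the theorem with $R\le H-2$ rounds. Enforce its time and communication limits on all inputs, make its coins public, and append empty rounds as needed. Let $\Pi_t$ denote the clients' messages in the first $t$ rounds. Together with the coins, they determine the server's messages.

Apply Lemma 8 with $\alpha=4^{-H}/100$ and a size bound large enough to simulate the protocol. Independently for each table, choose $i_j$ uniformly, draw $\Gamma_{j,i_j}$ from $\mathcal Y$, and draw the other formulas from $\mathcal N$. Choose the keys independently and uniformly. Let $Z$ consist of the formulas, the indices $i_j$, the keys and the coins.

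For $J\subseteq[H]=\{1,\dots,H\}$, define *world $J$* by imposing (10) for $j\in J$ and drawing all other labels independently and uniformly. World $[H]$ is supported on valid instances. In every world, the clients' data are independent given $Z$.

Let $\mathsf d$ be the Hellinger distance, normalized so that

$$\mathsf d(P,Q)^2=1-\sum\sqrt{PQ},\qquad \mathsf d^2\le\mathrm{TV}\le\sqrt2\,\mathsf d.$$

Let $\mathsf d_t$ be the distance between the laws of $(Z,\Pi_{t-1})$ in worlds $[t-1]$ and $[t]$. Clearly $\mathsf d_1=0$. We will prove that, for large $\lambda$ supplied by Lemma 8,

$$\mathsf d_t\le2\,\mathsf d_{t-1}+\sqrt{3\alpha}\qquad(2\le t\le H). \tag{11}$$

Fix $t$. Let $\Pi'$ consist of $\Pi_{t-2}$ and the message sent in round $t-1$ by the owner of table $t$. Let $P_{00},P_{01},P_{10},P_{11}$ be the laws of $(Z,\Pi')$ in the worlds

$$[t-2],\qquad[t-1],\qquad[t-2]\cup\{t\},\qquad[t],$$

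respectively.

*Step 3: a client cannot single out the satisfiable row.* We show that $\mathrm{TV}(P_{00},P_{10})\le3\alpha$.

In world $[t-2]\cup\{t\}$, the keys $k_t$ and $k_{t+1}$ enter the data only through $X_{t,i_t}$, and they make this label uniform. Given the formulas and indices, they are in bijection with the label. Hence $\mathrm{TV}(P_{00},P_{10})=\mathbb E\Delta$, where $\Delta$ is the total variation distance between

$$(k_1,\dots,k_{t-1},\text{coins},\Pi',X_{t,i_t})\quad\text{and}\quad(k_1,\dots,k_{t-1},\text{coins},\Pi',U).$$

Here both tuples are generated in world $[t-2]$ with the formulas and indices fixed, and $U$ is a fresh uniform label.

Neither distribution uses $w_t$. Both are sampled by polynomial-size circuits that take $\Gamma_{t,i_t}$ as input, with the other formulas, the indices and $w_1,\dots,w_{t-2}$ hard-wired. They therefore form a test in the sense of Lemma 8.

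In world $[t-2]$, the $M$ labels of table $t$ are independent of each other, of the keys and of the coins. The transcript has entropy $O(d^a)$. So for any fixed formulas and indices,

$$\sum_{i=1}^MI\big(X_{t,i};\ k_1,\dots,k_{t-1},\text{coins},\Pi'\big)=O(d^a).$$

Suppose that $\Gamma_{t,i_t}$ were drawn from $\mathcal N$. Then $i_t$ would be independent of all the formulas. Pinsker's and Jensen's inequalities would give $\mathbb E\Delta=O(\sqrt{d^a/M})=o(1)$, and hence $\Pr[\Delta>\alpha^2/2]=o(1)$.

Apply Lemma 8 for each choice of the hard-wired values and average. With $\Gamma_{t,i_t}$ drawn from $\mathcal Y$, we obtain $\Pr[\Delta\ge\alpha]\le\alpha+o(1)$. Thus $\mathbb E\Delta\le3\alpha$, and $\mathsf d(P_{00},P_{10})\le\sqrt{3\alpha}$.

*Step 4: each round advances one table.* Tables $t-1$ and $t$ belong to different clients. Given $Z$, the probability of a partial transcript is a product of one factor for each client. Consequently, $P_{11}P_{00}=P_{10}P_{01}$ pointwise, and

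$$\mathsf d(P_{11},P_{00})=\mathsf d(P_{10},P_{01}).$$

The owner of table $t$ has the same conditional data distribution in worlds $[t-2]$ and $[t-1]$. By the product structure, its next message has the same conditional law given $(Z,\Pi_{t-2})$ in both. Therefore $\mathsf d(P_{00},P_{01})=\mathsf d_{t-1}$.

Likewise, the other client has the same conditional data distribution in worlds $[t-1]$ and $[t]$. Appending its message from round $t-1$ to $\Pi'$ gives $\mathsf d_t=\mathsf d(P_{01},P_{11})$. Hence

$$\begin{aligned}\mathsf d_t&\le\mathsf d(P_{01},P_{00})+\mathsf d(P_{00},P_{11})\\&=\mathsf d_{t-1}+\mathsf d(P_{01},P_{10})\\&\le2\,\mathsf d_{t-1}+\mathsf d(P_{00},P_{10}).\end{aligned}$$

Together with Step 3, this proves (11).

*Step 5: conclusion.* By (11), $\mathsf d_t\le2^{t-1}\sqrt{3\alpha}$. For $t>R$, the transcript $\Pi_R$ is a prefix of $\Pi_{t-1}$. So the laws of $(Z,\Pi_R)$ in worlds $[R]$ and $[H]$ have total variation distance at most

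$$\sqrt2\sum_{t=R+1}^H\mathsf d_t\le2^H\sqrt{6\alpha}<\frac14.$$

In world $[R]$, the data depend on the keys only through $k_1,\dots,k_{R+1}$. The output is therefore independent of $k_H$. By Lemma 7(b), it hits only polynomially many of the $2^\lambda$ keys, so it hits $v_H$ with probability $o(1)$.

In world $[H]$, the protocol consequently succeeds with probability at most $1/4+o(1)$. It thus fails the task on some instance of the family. ■
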